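# Sharp eigenvalue decay for principal weighted support vector machines in binary classification

Claude

*Autonomous unpublished manuscript*

## Summary

The principal weighted support vector machine obtains several directions from a binary response by fitting a classifier at each of $H$ class weights and taking principal components of the normal vectors. We ask how large the later components can be. For equally spaced weights and cost parameter $\lambda$, the largest possible ratio of the $j$th eigenvalue to the first, over all standardized datasets of any size and dimension, is shown to be of exact order $\min[1,(1+\lambda)\{\log(\mathrm eH/j)/j\}^3]$, uniformly in $H$, $\lambda$ and $j\leqslant H/2$. If the weights may be placed freely, the exponent 3 becomes 2. Thus, for fixed $\lambda$, $H$ classifiers supply at most of order $\log H$ directions of comparable strength, and the usual estimator of the structural dimension has a ceiling that does not depend on the data. The logarithm disappears when the class means are separated, and the cubic rate is attained with normal predictors. Under squared loss the decay is always geometric.

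*Some key words:* Candidate matrix; Hardy's inequality; Solution path; Structural dimension; Sufficient dimension reduction.

## 1. Introduction

Let $X\in\mathbb R^p$ be a standardized predictor and $Y\in\{-1,+1\}$ a class label. Sliced inverse regression (Li, 1991) and the principal support vector machine (Li et al., 2011) find at most one direction of the central subspace in this setting, because the response admits only one split. Shin et al. (2017) obtained further directions by varying the loss. For $\theta=(\alpha,\beta^{\mathrm T})^{\mathrm T}$ and $\pi\in(0,1)$, they minimize

$$\Lambda_\pi(\theta)=\|\beta\|^2+\lambda R_\pi(\theta),\qquad R_\pi(\theta)=E\{w_\pi(Y)|1-Y(\alpha+\beta^{\mathrm T}X)|_+\},\tag{1}$$

where $\lambda>0$, $|u|_+=\max(u,0)$, $w_\pi(1)=1-\pi$ and $w_\pi(-1)=\pi$. The minimizing normals $\beta(\pi)$ form the $\pi$-path. Directions are read from the eigenvectors of the candidate matrix

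$$M=\sum_{h=1}^H\beta(\pi_h)\beta(\pi_h)^{\mathrm T},\qquad 0<\pi_1<\cdots<\pi_H<1.\tag{2}$$

Their number is chosen by comparing the eigenvalues $\ell_1\geqslant\ell_2\geqslant\cdots$ of $M$ with a small multiple of $\ell_1$. The same construction has since been used with the logistic loss (Kim & Shin, 2019) and the squared loss (Jang et al., 2023); see Shin et al. (2024) for an overview.

The theory of Shin et al. (2017) assumes that sufficiently many weights span the central subspace. It leaves open how strongly a single moving weight can bring out many directions. A binary response does not in itself force eigenvalues to decay. For example, if $X$ is standard normal and $Y=\mathrm{sign}(X_1^2+\cdots+X_k^2-k)$, then by symmetry sliced average variance estimation (Cook & Weisberg, 1991) has $k$ equal nonzero eigenvalues, however large $k$ is. Can (2) behave in this way for some distribution?

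In this article we show that it can do so only if $H$ is exponential in $k$, for fixed $\lambda$. More precisely, we determine the supremum of $\ell_j/\ell_1$ up to absolute constants, jointly in $j$, $H$ and $\lambda$. The upper bounds need no model, linearity condition or density, so they hold for every sample.

The closest earlier result known to us is that of Huang et al. (2023) for sliced inverse regression with normal predictors and structural dimension $k$. Under a regularity condition on the slices, they bound the $k$th eigenvalue by a multiple of $(\log k)/k$ and show that this order is attained. They also prove exponential decay for random link functions. Their bounds concern the absolute size of a population eigenvalue, whereas ours concern its ratio to the largest one, which can itself be arbitrarily small. Work on solution paths has counted linear pieces (Gärtner et al., 2012), or the grid points needed to approximate the optimal value (Giesen et al., 2012; Mairal & Yu, 2012). We share with Giesen et al. (2012) the use of concavity of the optimal value. The additional step that makes a relative bound possible is Lemma 1 below. We know of no previous bound on the eigenvalue ratios of (2).

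## 2. Spectrum of the candidate matrix

### 2·1. *Population level and finite samples*

We assume only that $E(X)=0_p$, $\mathrm{cov}(X)=I_p$ and $q=\mathrm{pr}(Y=1)\in(0,1)$. Empirical distributions are allowed. This includes the kernel estimator of Shin et al. (2017, § 3·3), which is a linear machine applied to centred orthonormal features, up to a rescaling of $\lambda$.

For a general positive definite covariance matrix $\Sigma$, the penalty in (1) is $\beta^{\mathrm T}\Sigma\beta$ and the results apply to $\Sigma^{1/2}M\Sigma^{1/2}$. Upper bounds on the eigenvalue ratios of $M$ itself are then multiplied by the condition number of $\Sigma$.

A minimizer $\theta(\pi)$ of (1) exists, and its slope $\beta(\pi)$ is unique. At $\pi=0$ and $\pi=1$ we take the constant classifiers $1$ and $-1$, respectively. The grid $\pi_h=h/(H+1)$ is called equally spaced. We set $\ell_j=0$ for $j>p$, and assume that $M\neq0$ whenever we divide by $\ell_1$.

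### 2·2. *Solution paths*

Let $V(\pi)=\min_\theta\Lambda_\pi(\theta)$. The best constant classifier has objective value

$$V_0(\pi)=2\lambda\min\{(1-\pi)q,\ \pi(1-q)\},$$

so $W=V_0-V$ is the gain from using the predictors. Since $V$ is concave, $W$ is convex on each side of $q$. The following lemma ties the gain to the length of the normal vector.

**Lemma 1.** *For every $s\in(0,1)$,*

$$\|\beta(s)\|^2\leqslant W(s)\leqslant(1+\lambda/2)\|\beta(s)\|^2.\tag{3}$$

*Moreover, there is a vector $u_s$ such that, for all $\theta$,*

$$V_0(s)-\lambda R_s(\theta)\leqslant u_s^{\mathrm T}\beta,\qquad\|u_s\|^2\leqslant(4+\lambda/2)W(s).\tag{4}$$

*One may take $u_q=\lambda E(YX)/2$.*

Divide the grid into two arms, consisting of the weights in $[q,1)$ and those in $(0,q)$. On an arm with $N$ weights, write $\beta_1,\ldots,\beta_N$ for the normals in order of increasing distance of the weight from $q$, and put $\beta_{N+1}=0$.

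**Theorem 1.** *On each arm of the equally spaced grid,*

$$\sum_{h=1}^Nh^2\|\beta_h-\beta_{h+1}\|^2\leqslant(1+\lambda/2)\sum_{h=1}^N\|\beta_h\|^2.\tag{5}$$

*Consequently,*

$$\Big(\sum_j\ell_j^{1/2}\Big)^2\leqslant(2+\lambda)(1+\log H)\sum_j\ell_j.\tag{6}$$

For an arbitrary sequence ending in zero, Hardy's inequality bounds $\sum_h\|\beta_h\|^2$ by four times the left side of (5). A $\pi$-path therefore also satisfies the reverse inequality. By (6), the candidate matrix can be a multiple of a projection of rank $k$ only if $k\leqslant(2+\lambda)(1+\log H)$.

### 2·3. *Extremal eigenvalue ratios*

Let $\mathcal E_3(j,H,\lambda)$ be the supremum of $\ell_j/\ell_1$ over all dimensions $p$ and all distributions, for the equally spaced grid. Let $\mathcal E_2(j,H,\lambda)$ be the supremum taken also over all grids of $H$ weights. Theorem 2 is our main result.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for $\kappa\in\{2,3\}$, all $\lambda>0$ and all $1\leqslant j\leqslant H/2$,*

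$$c\min\left[1,(1+\lambda)\left\{\frac{\log(\mathrm eH/j)}{j}\right\}^{\kappa}\right]\leqslant\mathcal E_\kappa(j,H,\lambda)\leqslant C\min\left[1,(1+\lambda)\left\{\frac{\log(\mathrm eH/j)}{j}\right\}^{\kappa}\right].$$

*The upper bound holds for all $j\leqslant H$. The lower bound remains true if the supremum is restricted to finite datasets.*

For large $H$, the envelope of all scree plots thus has a plateau of length of order $(1+\lambda)^{1/3}\log H$, followed by essentially cubic decay. Since the bound with $\kappa=2$ holds for every pair of dataset and grid, it also covers weights chosen after seeing the data. Such a choice can improve the exponent, but the plateau remains logarithmic in $H$.

The extremal distributions have a rare positive class. They use a separate block of predictors for each geometric scale of $\pi-q$, and the number of these scales accounts for the logarithm.

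### 2·4. *Determination of structural dimension*

For a sample of size $n$, Shin et al. (2017) follow Li et al. (2011) in choosing $\hat k$ to maximize $\sum_{i\leqslant m}\ell_i-\rho m\ell_1n^{-1/2}\log n$ over $m\geqslant1$, where $\rho>0$. If $\hat k\geqslant2$, then $\ell_{\hat k}/\ell_1\geqslant\rho n^{-1/2}\log n$. Theorem 2 therefore gives the following bound.

**Corollary 1.** *For every sample with $M\ne0$,*

$$\hat k\leqslant1+C\left\{\frac{(1+\lambda)n^{1/2}}{\rho\log n}\right\}^{1/\kappa}\log(\mathrm eH),$$

*where $C$ is absolute, $\kappa=3$ for the equally spaced grid, and $\kappa=2$ for any grid.*

Suppose that $\lambda$ is fixed, $\rho$ is bounded away from zero, and $H$ grows at most polynomially in $n$. With equally spaced weights, $\hat k=O\{n^{1/6}(\log n)^{2/3}\}$. A structural dimension that grows faster is eventually underestimated on every sample, whatever the model.

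## 3. Separated classes and normal predictors

The vector $E(YX)$ equals $2q(1-q)$ times the difference between the class means. When it is bounded away from zero, the logarithm in Theorem 2 is not needed. The exponent 3 cannot be improved, even for normal predictors.

**Theorem 3.** *Let the grid be equally spaced.*

(i) *If $\|E(YX)\|\geqslant\varrho>0$, then $\ell_j/\ell_1\leqslant Cj^{-3}$ for all $j$ and $H$, where $C$ depends only on $\lambda$ and $\varrho$.*

(ii) *There is a constant $c>0$, depending only on $\lambda$, such that whenever $1\leqslant j\leqslant cH$, some model with $X\sim N_p(0_p,I_p)$ and $\|E(YX)\|\geqslant1/4$ has $\ell_j/\ell_1\geqslant cj^{-3}$.*

In the model for (ii), one margin hyperplane sweeps through a sequence of thin slabs as $\pi$ varies. Within each slab the class probability depends on a new predictor, which tilts the normal while the hyperplane passes through.

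## 4. Squared loss

Shin et al. (2017, § 2·3) note that a smooth, strictly convex loss would allow weaker regularity conditions. For the squared loss of Jang et al. (2023), the price is a much steeper spectrum.

**Proposition 1.** *Replace $|\cdot|_+$ in (1) by the square. Then, for every distribution, every grid and every $j$,*

$$\sum_{i>j}\ell_i\leqslant\left(1+\frac\lambda2\right)\left(\frac{\lambda}{2+\lambda}\right)^{2j}\sum_i\ell_i.$$

The proof is a standard Krylov subspace argument; see Beckermann & Townsend (2017) for related decay estimates. When $\lambda=1$, two eigenvalues always carry more than 98% of the trace. For fixed $\lambda$, at most $O\{\log(1/\tau)\}$ eigenvalues exceed $\tau\ell_1$ as $\tau\to0$. By Theorem 3, the hinge loss with a fine grid can have of order $\tau^{-1/3}$ such eigenvalues with normal predictors.

## 5. Discussion

The upper bounds apply even to samples in which the labels were generated independently of the predictors. Decay of the sample eigenvalues at these rates is therefore not evidence of a small central subspace.

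Our results concern the matrix (2) and rules that threshold its eigenvalues. They are not lower bounds for all estimators based on the path, because an eigenvector with a small eigenvalue may still be estimated well. We have not optimized the constants in Theorem 2, and for short grids the explicit inequalities of Theorem 1 are more informative. We have also not determined the envelope for the logistic loss, or for normal predictors with nearly equal class means.

## Supplementary material

### S1. *Preliminaries and proof of Lemma 1*

Because $R_s$ is convex, for all $s\in[0,1]$ and all $\theta$,

$$\Lambda_s(\theta)\geqslant V(s)+\|\beta-\beta(s)\|^2.\tag{S1}$$

Let $S(t)$ be the slope of the affine function $\pi\mapsto\Lambda_\pi\{\theta(t)\}$. Apply (S1) at $s$ with $\theta=\theta(t)$, interchange $s$ and $t$, and add. This gives

$$2\|\beta(s)-\beta(t)\|^2\leqslant(t-s)\{S(s)-S(t)\}.\tag{S2}$$

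Thus $S$ is nonincreasing, with $S(0)=2\lambda(1-q)$ and $S(1)=-2\lambda q$. In particular, $\|\beta(s)-\beta(t)\|^2\leqslant\lambda|s-t|$.

We also use the variational property of principal components: for any subspace $\mathcal T$ of dimension at most $d$,

$$\sum_{i>d}\ell_i\leqslant\sum_{h=1}^H\mathrm{dist}^2\{\beta(\pi_h),\mathcal T\}.\tag{S3}$$

*Proof of Lemma 1.* We complete the optimal dual weights to weights whose total mass corresponds to $V_0$. Dual weights of this kind underlie the geometric account of support vector machines by Crisp & Burges (2000) and the conditions for a zero normal in Rifkin et al. (1999); see also Chang et al. (2026).

Write $w=w_s(Y)$ and $f=\alpha(s)+\beta(s)^{\mathrm T}X$. Every subgradient of the expectation of an integrable convex function is the expectation of a measurable choice of subgradients (Rockafellar & Wets, 1982). Optimality therefore gives a random variable $a\in[0,w]$, equal to $w$ on $\{Yf<1\}$ and to zero on $\{Yf>1\}$, such that

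$$E(aY)=0,\qquad 2\beta(s)=\lambda E(aYX).$$

Hence $V(s)=\|\beta(s)\|^2+\lambda E\{a(1-Yf)\}=\lambda E(a)-\|\beta(s)\|^2$.

The integral of $a$ over each class is $E(a)/2$, while the integrals of $w$ are $(1-s)q$ and $s(1-q)$. Thus $\delta=\min\{(1-s)q,s(1-q)\}-E(a)/2$ is nonnegative, and

$$W(s)=\|\beta(s)\|^2+2\lambda\delta.\tag{S4}$$

Multiply $w-a$ by a suitable constant on each class to obtain $\bar a\in[0,w-a]$ with integral $\delta$ over each class. Then $E(\bar aY)=0$ and $E(\bar a^2)\leqslant(1-s)\delta+s\delta=\delta$. By Bessel's inequality, $v=E(\bar aYX)$ satisfies $\|v\|^2\leqslant\delta$. Since $\bar a=0$ unless $Yf\geqslant1$,

$$2\delta=E(\bar a)\leqslant E(\bar aYf)=v^{\mathrm T}\beta(s)\leqslant\delta^{1/2}\|\beta(s)\|.$$

So $\delta\leqslant\|\beta(s)\|^2/4$, and (3) follows from (S4).

Put $u_s=\lambda E\{(a+\bar a)YX\}=2\beta(s)+\lambda v$. As $0\leqslant a+\bar a\leqslant w$, every $\theta$ satisfies

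$$\lambda R_s(\theta)\geqslant\lambda E[(a+\bar a)\{1-Y(\alpha+\beta^{\mathrm T}X)\}]=V_0(s)-u_s^{\mathrm T}\beta.$$

The Cauchy–Schwarz inequality and (S4) give $\|u_s\|^2\leqslant\{2\|\beta(s)\|+\lambda\delta^{1/2}\}^2\leqslant(4+\lambda/2)W(s)$. Finally, if $s=q$, then $a+\bar a=w$ and $wY=(Y+1)/2-q$, so $u_q=\lambda E(YX)/2$. ∎

### S2. *Proof of Theorem 1*

The substitution $(Y,\pi,\theta)\mapsto(-Y,1-\pi,-\theta)$ exchanges the two sides of $q$, so it suffices to treat an arm $q\leqslant s_1<\cdots<s_N<s_{N+1}=1$. For now the grid is arbitrary. Put $W_h=W(s_h)$.

On $[q,1]$ the function $T_h(s)=V_0(s)-\Lambda_s\{\theta(s_h)\}$ is affine. Write it as $W_h-D_h(s-s_h)$, and note that $W_{N+1}=D_{N+1}=0$. By (S1),

$$\|\beta_g-\beta_h\|^2\leqslant W_g-W_h+D_h(s_g-s_h)\qquad(1\leqslant g,h\leqslant N+1).\tag{S5}$$

Taking $g=N+1$ shows that $D_h\geqslant0$. Therefore

$$\|\beta_g-\beta_h\|^2\leqslant W_g-W_h\qquad(g\leqslant h).\tag{S6}$$

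Now let the grid be equally spaced, and put $\Delta_h=\|\beta_h-\beta_{h+1}\|^2$. The two instances of (S5) for neighbouring weights are

$$\Delta_h\leqslant W_h-W_{h+1}-\frac{D_{h+1}}{H+1},\qquad\Delta_h\leqslant W_{h+1}-W_h+\frac{D_h}{H+1}.$$

Adding them and telescoping gives $D_{h+1}/(H+1)\geqslant2\sum_{g>h}\Delta_g$. The first inequality then gives $W_h-W_{h+1}\geqslant\Delta_h+2\sum_{g>h}\Delta_g$, so $W_h\geqslant\sum_{g\geqslant h}\{2(g-h)+1\}\Delta_g$. Summing once more,

$$\sum_{g\geqslant r}(g-r+1)^2\Delta_g\leqslant\sum_{h\geqslant r}W_h\qquad(r\geqslant1).\tag{S7}$$

The case $r=1$ and (3) prove (5).

On each arm, $\beta_h=\sum_{g\geqslant h}g^{-1}\{g(\beta_g-\beta_{g+1})\}$. The $H\times p$ matrix of all normals is thus a product of two matrices. The first is block diagonal, with entries $I(g\geqslant h)/g$ in each of its two blocks, and its squared Frobenius norm is at most $2(1+\log H)$. By (5), the second has squared Frobenius norm at most $(1+\lambda/2)\sum_j\ell_j$. The sum of the singular values of a product is at most the product of the Frobenius norms, which proves (6). ∎

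### S3. *Proof of the upper bounds in Theorem 2*

We first show that, on either arm of any grid,

$$W_h\leqslant K/h,\qquad K=(16+2\lambda)\ell_1.\tag{S8}$$

For $h\geqslant g$, (4) gives $u_{s_g}^{\mathrm T}\beta_h\geqslant T_h(s_g)\geqslant W_h\geqslant0$. Hence

$$\sum_{h\geqslant g}W_h^2\leqslant u_{s_g}^{\mathrm T}Mu_{s_g}\leqslant KW_g/4.$$

Let $h^*$ maximize $hW_h$, and take $g=\lceil h^*/2\rceil$. By (S6) the sequence $W_h$ is nonincreasing, so the left side is at least $h^*W_{h^*}^2/2$. By maximality, $W_g\leqslant2W_{h^*}$. Thus $h^*W_{h^*}\leqslant K$, proving (S8).

Fix an integer $1\leqslant m\leqslant H$, and put $L=\log(\mathrm eH/m)$ and $\eta=L/m$. On each arm we shall split the indices $h>m$ into at most $m$ runs of consecutive integers. Let $\mathcal T$ be spanned by the first $m$ normals of each arm and the last normal of each run. Its dimension is at most $4m$.

For the equally spaced grid, choose the runs $\{a,\ldots,b\}$ so that $b/a\leqslant\mathrm e^\eta$. This is possible because $m\mathrm e^{m\eta}>H$. By the Cauchy–Schwarz inequality,

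$$\sum_{h=a}^b\|\beta_h-\beta_b\|^2\leqslant\Big(\sum_{a\leqslant h\leqslant g<b}g^{-2}\Big)\sum_{g=a}^{b-1}g^2\Delta_g.$$

The first factor is at most $(\sum_{g=a}^{b-1}g^{-1})^2\leqslant4\log^2(b/a)\leqslant4\eta^2$. With $r=\lceil m/2\rceil$, (S7) and (S8) give

$$\sum_{g>m}g^2\Delta_g\leqslant4\sum_{h\geqslant r}W_h\leqslant4K\{1+\log(2H/m)\}\leqslant8KL.$$

Summing over the runs of both arms and using (S3), we obtain $m\ell_{5m}\leqslant\sum_{i>4m}\ell_i\leqslant64KL^3/m^2$.

For an arbitrary grid, put $U_h=W_h+K/H$. For $h>m$ these numbers are nonincreasing and lie in $[K/H,2K/m]$. We can therefore choose the runs so that $U_a\leqslant\mathrm e^\eta U_b$. Within a run, (S6) and (S8) give

$$\|\beta_h-\beta_b\|^2\leqslant U_h-U_b\leqslant\eta U_h\leqslant2\eta K/h.$$

Now (S3) yields $m\ell_{5m}\leqslant4KL^2/m$.

In both cases, $\ell_{5m}\leqslant64K(L/m)^\kappa$. For $j\geqslant5$, take $m=\lfloor j/5\rfloor$. The trivial bound $\ell_j\leqslant\ell_1$ covers $j<5$ and supplies the other term in the minimum. ∎

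### S4. *Proof of the lower bounds in Theorem 2*

We first realize a family of explicit convex programs as limits of (1). Repeated weights are allowed in this subsection, since continuity of the path lets us separate them afterwards.

Let $L$ and $m$ be positive integers. Index blocks by $i=0,\ldots,L-1$, and coordinates within a block by $r=0,\ldots,m-1$. Fix $A>0$, numbers $\omega_r\in(0,1]$, and affine functions $\gamma_{ir}(\pi)=\chi_{ir}(o_{ir}-\pi)$ with $\chi_{ir}>0$ and $0<o_{ir}<1$. For each $i$, let $\{b_{ir}(\pi)\}_r$ minimize

$$\sum_r\{\omega_rb_r^2-\gamma_{ir}(\pi)b_r\}+A^2z^2+\frac{\lambda(1-\pi)A^2}{16}\left|z-\tfrac14\right|_+,\qquad z=\sum_rb_r,\tag{S9}$$

subject to all $b_r\geqslant0$. Put $z_i(\pi)=\sum_rb_{ir}(\pi)$, and define the $H\times H$ matrix $G$ by

$$G_{gh}=\sum_i4^{-i}\Big\{\sum_r\omega_rb_{ir}(\pi_g)b_{ir}(\pi_h)+A^2z_i(\pi_g)z_i(\pi_h)\Big\}.$$

**Lemma S1.** *The matrix $G$ is a limit of positive multiples of Gram matrices $\{\beta(\pi_g)^{\mathrm T}\beta(\pi_h)\}_{g,h}$ of standardized finite datasets.*

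*Proof.* Let $e_{ir}$ be the coordinate vectors of $\mathbb R^{Lm}$. For small $\xi,\zeta>0$, let the finite measure $Q_i$ have the following atoms:

(a) for each $r$, mass $\chi_{ir}/(\lambda\xi)$ at $\xi e_{ir}$, of which a fraction $o_{ir}$ has label $+1$;

(b) for each $r$, mass $(\omega_r-\chi_{ir}\xi/\lambda)/\zeta^2$ at $-\zeta e_{ir}$, with label $-1$;

(c) mass $A^2/128$ at each of $\pm8\sum_re_{ir}$, with label $+1$.

Choose $\xi$ so that $\chi_{ir}\xi/\lambda\leqslant\omega_r/2$ and $\xi b_{ir}(\pi_h)\leqslant2$ for all $i,r,h$. For $b\in\mathbb R^{Lm}$ with block sums $z_i$,

$$\int(b^{\mathrm T}x)^2\,\mathrm dQ_i=\sum_r\omega_rb_{ir}^2+A^2z_i^2.$$

The classifier $-1+b^{\mathrm T}x$ has weighted loss $(1-\pi)|2-b^{\mathrm T}x|_+$ on the positive class and $\pi|b^{\mathrm T}x|_+$ on the negative class. Multiply the loss by $\lambda$ and omit additive constants. Then the atoms (a), (b) and (c) contribute at least

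$$-\sum_r\gamma_{ir}(\pi)b_{ir},\qquad\sum_r\frac{\lambda\pi\omega_r}{2\zeta}|-b_{ir}|_+,\qquad\frac{\lambda(1-\pi)A^2}{16}\left|z_i-\tfrac14\right|_+,$$

respectively, with equality when $0\leqslant\xi b_{ir}\leqslant2$ for all $r$.

Choose $\zeta$ so small that, at every grid point, the coefficients $\lambda\pi\omega_r/(2\zeta)$ exceed the Lagrange multipliers of the constraints in (S9). The middle term is then an exact penalty for these constraints. With $Q=\sum_i4^{-i}Q_i$, it follows that at each grid point $b(\pi)$ is the unique unconstrained minimizer of

$$J_\pi(b)=\int\left\{(b^{\mathrm T}x)^2+\lambda w_\pi(y)|1-y(-1+b^{\mathrm T}x)|_+\right\}\mathrm dQ.$$

Let $|Q|$ be the total mass of $Q$. Consider the distribution $\epsilon Q+(1-\epsilon|Q|)P_0$, where under $P_0$ we have $X=0$ and $\mathrm{pr}(Y=1)=q_0=\pi_1/2$. Write a general classifier as $-1+a+b^{\mathrm T}x$. At $a=0$, its risk under $P_0$ has left slope $-(1-\pi)q_0<0$ and right slope $\pi-q_0>0$. The contribution of $\epsilon Q$ is Lipschitz in $a$ with constant $\epsilon|Q|$. Hence, for small $\epsilon$, the choice $a=0$ is optimal for all $b$ and all grid points.

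In these unstandardized coordinates the penalty is $\mathrm{var}(b^{\mathrm T}X)$. Up to a constant, the objective is therefore

$$\epsilon\Big\{J_\pi(b)-\epsilon\Big(\int b^{\mathrm T}x\,\mathrm dQ\Big)^2\Big\}.$$

By strong convexity, its minimizer tends to $b(\pi)$ as $\epsilon\to0$. Inner products of standardized normals are covariances of the fitted functions, so their matrix is $\epsilon\{G+o(1)\}$. The normals depend continuously on the finitely many masses. These may thus be taken rational, which gives a dataset. ∎

A Gram matrix has the same nonzero eigenvalues as the corresponding $M$, so it suffices to bound $\ell_j(G)/\ell_1(G)$ from below.

*Properties of (S9).* Both constructions below satisfy

$$\gamma_{ir}(\pi)\leqslant(1-\pi)(8+\lambda)A^2/16\tag{S10}$$

at all grid points. Suppress $i$ and $\pi$. The optimality conditions are $2\omega_rb_r=|\gamma_r-\nu|_+$, where $\nu\geqslant0$ is a subgradient, with respect to $z$, of the last two terms of (S9). They have three consequences.

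(P1) We have $z\leqslant1/4$. Otherwise $\nu$ exceeds the right side of (S10), which forces $b=0$.

(P2) If $b_r>0$, then $\gamma_r>0$ and $\gamma_r>\gamma_{r'}-1/2$ for all $r'$. Indeed, $\gamma_r>\nu$, while $\gamma_{r'}-\nu\leqslant2\omega_{r'}b_{r'}\leqslant1/2$.

(P3) If $\omega_r=1$ and $\gamma_r\geqslant\gamma_{r'}+1/2$ for all $r'\ne r$, then $b_r\geqslant\min\{1/4,\gamma_r/(2+2A^2)\}$. Indeed, $z=b_r$ by (P2), and $\nu=2A^2z$ if $z<1/4$.

*A common estimate.* Given $j\leqslant H/2$, set

$$L=1+\left\lfloor\log_4\frac{H+1}{2j+1}\right\rfloor,\qquad d=\lceil j/L\rceil.$$

Then $Ld\geqslant j$, $(2d+1)4^{L-1}\leqslant H+1$, and $L\geqslant c\log(\mathrm eH/j)$ for an absolute $c>0$.

We shall mark $d$ of the $m$ indices $r$, giving them $\omega_r=1$ and the others $\omega_r=1/m$. Let $F$ be the $H\times Ld$ matrix with entries $2^{-i}b_{ir}(\pi_h)$ for marked $r$, and let $Z$ be the $H\times L$ matrix with entries $2^{-i}z_i(\pi_h)$. Then $G-FF^{\mathrm T}$ is positive semidefinite, and entrywise

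$$0\leqslant G\leqslant FF^{\mathrm T}+(A^2+m^{-1})ZZ^{\mathrm T}.$$

In both constructions, block $i$ is nonzero at no more than $2m4^i$ grid points. By (P1), $(Z^{\mathrm T}Z)_{ii'}\leqslant m2^{-|i-i'|}/8$, so $\|Z\|^2\leqslant m$ in operator norm. The operator norm is monotone in the entries of a nonnegative matrix. Hence

$$\frac{\ell_j(G)}{\ell_1(G)}\geqslant\frac{\min_{\|x\|=1}\|Fx\|^2}{\|F\|^2+1+mA^2}.\tag{S11}$$

*The equally spaced grid.* Take $m=2d+1$ and $A^2=16m^2/(8+\lambda)$. With $t_i=(H+1)\pi/4^i$, so that $t_i=h/4^i$ at $\pi_h$, put

$$\gamma_{ir}=(m-t_i)^2-(r-t_i)^2=(m-r)(m+r-2t_i).$$

Since $m4^i\leqslant H+1$, this function has its zero in $(0,1)$, and $\pi\leqslant t_i/m$. If $t_i\geqslant m$, all $\gamma_{ir}$ are negative and block $i$ vanishes. Otherwise $\gamma_{ir}\leqslant m(m-t_i)\leqslant m^2(1-\pi)$. Thus (S10) holds.

As $\gamma_{i,r\pm1}-\gamma_{ir}=\pm2(t_i-r)-1$, (P2) shows that

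$$b_{ir}>0\quad\text{only if}\quad|t_i-r|<3/4.\tag{S12}$$

For the two end indices, the missing comparison is supplied by $t_i>0$ when $r=0$, and by $\gamma_{ir}>0$ when $r=m-1$.

Mark the indices $r_0,\ldots,r_0+d-1$, where $r_0=\lceil(d+1)/2\rceil$. Every marked $r$ satisfies $r\leqslant3d/2$ and $r\leqslant3r_0-2$. By (S12), block $i$ contributes to a row of $F$ only if

$$r_0-3/4<t_i<3r_0-5/4.\tag{S13}$$

The ratio of these endpoints is at most 7. Each row therefore meets at most two blocks and has at most four nonzero entries. Each column has at most $2\times4^i$ nonzero entries, all at most $2^{-i}/4$, so its squared norm is at most $1/8$. It follows that $\|F\|^2\leqslant1/2$.

For a marked column $(i,r)$, consider the rows with $r-1/4\leqslant t_i\leqslant r$. There are at least $4^i/4$ of them. In these rows, (S13) excludes all other blocks, because $t_i/4\leqslant r_0-3/4$ and $4t_i\geqslant4r_0-1$. The other columns of block $i$ are excluded by (S12). Moreover, $\gamma_{ir}-\gamma_{ir'}\geqslant9/16-1/16=1/2$ for $r'\ne r$, and

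$$\gamma_{ir}\geqslant(m-3d/2)^2-1/16\geqslant m^2/16.$$

Since $2+2A^2\leqslant6m^2$, (P3) gives $b_{ir}\geqslant1/96$. Keeping only these rows for each column shows that $\|Fx\|\geqslant\|x\|/192$. Thus (S11) is at least $c\min\{1,(1+\lambda)/m^3\}$. As $m\leqslant3+2j/L$, this proves the lower bound for $\kappa=3$.

*A free grid.* Take $m=d+1$, mark $r=1,\ldots,d$, and set

$$A^2=\frac{64m}{8+\lambda},\qquad\pi_{ir}=(8m)^{r-(L-i)m},\qquad\gamma_{ir}(\pi)=2m-r-\frac{\pi}{2\pi_{ir}}.$$

The zeros of these functions lie in $(0,1/2]$. For every $i$ and every marked $r$, put $4^i$ grid points at $\pi_{ir}$. This uses $d(4^L-1)/3\leqslant2(H+1)/3\leqslant H$ points. Put the others at $1/2$, where all blocks vanish. Condition (S10) holds because $\gamma_{ir}\leqslant2m\leqslant4m(1-\pi)$ on the grid.

Consider $\pi=\pi_{ir}$. In blocks $i'<i$, all $\gamma_{i'r'}$ are negative, so these blocks vanish. In particular, each block $i'$ is nonzero at no more than $d(4^{i'+1}-1)/3\leqslant2m4^{i'}$ grid points. In blocks $i'>i$, we have $\gamma_{i'0}\geqslant2m-1/2$ and $\gamma_{i'r'}\leqslant2m-1$ for $r'\geqslant1$, so all marked coordinates vanish by (P2).

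In block $i$, the value $\gamma_{ir}=2m-r-1/2\geqslant m$ exceeds all the others by at least $1/2$. By (P1)–(P3), only $b_{ir}$ is nonzero, and $1/18\leqslant b_{ir}\leqslant1/4$.

The columns of $F$ are therefore orthogonal, with norms in $[1/18,1/4]$. Now (S11) is at least $c\min\{1,(1+\lambda)/m^2\}$, and $m\leqslant2+j/L$. This proves the lower bound for $\kappa=2$. ∎

### S5. *Proof of Theorem 3*

(i) By (S2), the squared increments of the path along the grid sum to at most $\lambda/(H+1)$. For $m\leqslant H$, split the grid into $m$ runs of at most $2H/m$ points, and approximate each normal by the last one in its run. The Cauchy–Schwarz inequality and (S3) give $m\ell_{2m}\leqslant4\lambda H/m^2$.

By Lemma 1,

$$\|\beta(q)\|^2\geqslant b_0^2=\frac{\lambda^2\varrho^2}{(8+\lambda)(2+\lambda)}.$$

If $|\pi-q|\leqslant b_0^2/(4\lambda)$, then $\|\beta(\pi)-\beta(q)\|\leqslant b_0/2$, so the component of $\beta(\pi)$ along $\beta(q)$ is at least $b_0/2$. Hence $\ell_1\geqslant cH$ for $H\geqslant H_0$, where $c$ and $H_0$ depend only on $\lambda$ and $\varrho$. This proves (i) for $H\geqslant H_0$. For smaller $H$, it follows from $\ell_j\leqslant\ell_1$ and $\ell_j=0$ for $j>H$.

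(ii) All constants in this part depend only on $\lambda$. Let $\Phi$ and $\phi$ be the standard normal distribution and density functions.

Start with one predictor $U\sim N(0,1)$ and $\mathrm{pr}(Y=1\mid U)=1/4+\Phi(U)/2$. Then $q=1/2$ and $E(YU)=E\{\phi(U)\}>1/4$. Write the fitted classifier as $a(\pi)+b(\pi)U$. Lemma 1 gives $0<W(q)\leqslant u_qb(q)$ with $u_q>0$, so $b(1/2)>0$. On $\{b>0\}$ the objective is smooth with positive definite Hessian. By the implicit function theorem, $a$ and $b$ are smooth near $1/2$, and by symmetry $a(1/2)=b'(1/2)=0$.

With $t_\pm=(\pm1-a)/b$, the equation for the intercept is

$$(1-\pi)\,\mathrm{pr}(Y=1,U<t_+)=\pi\,\mathrm{pr}(Y=-1,U>t_-).$$

At $\pi=1/2$, both $t_+'$ and $t_-'$ equal $-a'/b$. This value is nonzero, since otherwise the two sides would have derivatives of opposite signs. There is therefore a closed interval $\mathcal J$ around $1/2$ on which $b$ is bounded away from zero, $t_-<0<t_+$, and $t_+$ is bi-Lipschitz.

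Split $t_+(\mathcal J)$ into $m$ equal intervals $I_1,\ldots,I_m$, and let $\psi_r(u)$ be the distance from $u$ to the complement of $I_r$. Take $X=(U,Z_1,\ldots,Z_m)^{\mathrm T}$ standard normal, and

$$\mathrm{pr}(Y=1\mid X)=\frac14+\frac{\Phi(U)}2+\epsilon\sum_{r=1}^m\frac{\psi_r'(U)}{\phi(U)}\,\mathrm{sign}(Z_r),\qquad\epsilon=\frac14\min_{u\in t_+(\mathcal J)}\phi(u).$$

This probability lies in $[0,1]$, and the law of $(U,Y)$ is unchanged.

For $\pi\in\mathcal J$, let $\theta^*=\{a(\pi),b(\pi),0,\ldots,0\}^{\mathrm T}$. The first two partial derivatives of $\Lambda_\pi$ vanish at $\theta^*$. The derivative with respect to the coefficient of $Z_r$ is

$$-\lambda\epsilon E(|Z_1|)\{(1-\pi)\psi_r(t_+)-\pi\psi_r(t_-)\},$$

and $\psi_r(t_-)=0$. Suppose that $t_+(\pi)$ lies in the middle half of $I_r$. The gradient then has a single nonzero entry $-\gamma$, at the coefficient of $Z_r$, with $c/m\leqslant\gamma\leqslant C/m$.

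Along this coordinate, the derivative of $\Lambda_\pi$ is Lipschitz with constant $2+\lambda/b$. This holds because, given $Z_1,\ldots,Z_m$, the classifier has a density bounded by $1/b$. Hence $\Lambda_\pi(\theta^*)-V(\pi)\geqslant c\gamma^2$.

Let $y(\pi)\in\mathbb R^m$ contain the fitted coefficients of $Z_1,\ldots,Z_m$. By (S1) and convexity,

$$\|y(\pi)\|^2\leqslant\Lambda_\pi(\theta^*)-V(\pi)\leqslant\gamma y_r(\pi).$$

Consequently $y_r(\pi)\geqslant c_1/m$ and $\|y(\pi)\|\leqslant C_1/m$, where $c_1$ and $C_1$ do not depend on $m$.

If $m\leqslant cH$, the middle half of each $I_r$ contains the images of at least $n_0$ grid points, for an integer $n_0\geqslant cH/m$. Let the $r$th row of the $m\times m$ matrix $T$ be $n_0^{-1/2}$ times the sum of $y(\pi_h)^{\mathrm T}$ over $n_0$ of these points. This matrix is obtained from the matrix of normals by multiplying on each side by a contraction. Its singular values therefore satisfy $\sigma_j^2\leqslant\ell_j$. With $v=n_0^{1/2}/m$,

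$$c_1mv\leqslant\mathrm{tr}(T)\leqslant\sum_i\sigma_i\leqslant j^{1/2}\|T\|_{\mathrm F}+m\sigma_j\leqslant C_1(jm)^{1/2}v+m\sigma_j.$$

Choose $m=\lceil4C_1^2/c_1^2\rceil j$, which is permitted when $j/H$ is sufficiently small. Then $\sigma_j\geqslant c_1v/2$, so $\ell_j\geqslant cH/j^3$. Finally, $\|\beta(\pi)\|^2\leqslant\lambda$ by (S2), so $\ell_1\leqslant\lambda H$. ∎

### S6. *Proof of Proposition 1*

Let $S_+=q\,\mathrm{cov}(X\mid Y=1)$ and $S_-=(1-q)\,\mathrm{cov}(X\mid Y=-1)$, so that $S_++S_-\preceq I_p$. Both class means are multiples of $\mu=E(YX)$. The normal equations therefore give

$$\{I_p+\lambda(1-\pi)S_++\lambda\pi S_-\}\beta(\pi)\in\mathrm{span}(\mu).$$

Put $A=I_p+\lambda(S_++S_-)/2$, $T=\lambda A^{-1}(S_+-S_-)/2$ and $x=2\pi-1$. Then $(I_p-xT)\beta(\pi)$ is a multiple of $A^{-1}\mu$, and so

$$\beta(\pi)-x^jT^j\beta(\pi)\in\mathcal T=\mathrm{span}(A^{-1}\mu,TA^{-1}\mu,\ldots,T^{j-1}A^{-1}\mu).$$

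The operator $T$ is self-adjoint for the inner product defined by $A$. Its norm there is at most $\lambda/(2+\lambda)$, because for every $v$,

$$\frac\lambda2|v^{\mathrm T}(S_+-S_-)v|\leqslant\frac\lambda2v^{\mathrm T}(S_++S_-)v\leqslant\frac{\lambda}{2+\lambda}v^{\mathrm T}Av.$$

Since $I_p\preceq A\preceq(1+\lambda/2)I_p$ and $|x|\leqslant1$,

$$\mathrm{dist}^2\{\beta(\pi),\mathcal T\}\leqslant\left(1+\frac\lambda2\right)\left(\frac\lambda{2+\lambda}\right)^{2j}\|\beta(\pi)\|^2.$$

The subspace $\mathcal T$ does not depend on $\pi$, so (S3) completes the proof. ∎
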